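# Constant-Competitive Preemptive Data Retrieval with Spare Threads, for Arbitrary Codes and Discrete Downloading Time Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fetching redundant chunks in parallel shortens one read of a coded file but delays the others. We study this tradeoff for arbitrary arrivals, in a slotted model with free preemption, known distributions and independent requests.

For every $\varepsilon\in(0,1)$ and $p\ge1$, we give an online policy on $L$ threads for the weighted $\ell_p$ norm of flow time, with downloading costs included. It is within a factor $O(p/\varepsilon^4)$ of every adaptive policy that knows all arrivals and uses at most $(1-\varepsilon)L$ threads in expectation in each slot. Each request may have its own code and an arbitrary joint distribution of chunk downloading times. The policy solves one single-request control problem per arrival, which may be computationally hard.

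For MDS codes with independent chunks, $p=1$ and costs proportional to thread time, a simple index policy achieves the factor $O(1/\varepsilon^5)$. Spare capacity cannot be dispensed with: on one thread, every online policy loses a factor $N^{\Omega(1)}$ on some instance with $N$ requests.

## I. Introduction

Storage clouds keep each file as a collection of coded chunks. Under an $(n,k)$ maximum distance separable (MDS) code, any $k$ of the $n$ chunks determine the file. Downloading times vary widely, so a proxy server often starts more downloads than it needs and cancels the slow ones. Each extra download occupies a thread that another request could have used. The scheduler must therefore decide which request to serve, which chunks to fetch, and how much redundancy to use.

Sun, Zheng, Koksal, Kim and Shroff [1] studied these decisions for arbitrary arrival sequences. They assumed i.i.d. downloading times that are exponential, New-Longer-than-Used (NLU) or New-Shorter-than-Used. Their paper closes with four questions, concerning other distributions, distributions that differ between chunks, downloading costs, and metrics other than mean flow time.

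In this generality, the work that a request needs depends on how it is served. The fastest way to serve it may be wasteful, and the cheapest way may be slow or risky. Which is right depends on requests that have not arrived yet.

This paper answers all four questions up to a constant factor, given a fraction $\varepsilon$ of spare capacity. Time is slotted, preemption is free, distributions are known, and different requests are independent. The factors do not depend on the arrivals, codes, distributions, weights, slot length or number of threads. Table I summarizes the contributions.

| Theorem | Codes | Chunk times within a request | Objective | Policy | Ratio |
|---|---|---|---|---|---|
| 1 | any | any joint law | weighted $\ell_p$, nondecreasing costs | PBP-LA | $O(p/\varepsilon^4)$ |
| 2 | MDS | independent, any laws | weighted mean, linear costs | ALI-LA | $O(1/\varepsilon^5)$ |
| 3 | $(2,1)$, $(1,1)$ | independent, at most 3 slots | mean, $L=1$ | any online | $\Omega(N^{1/320})$ at $\varepsilon=1/N$ |

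*Table I. Ratios to policies that know the arrivals and use at most $(1-\varepsilon)L$ threads in expectation in each slot.*

- For general codes, we propose Price-Based Planning with Latest-Arrival thread assignment (PBP-LA). It reduces the queueing problem to one control problem for each request in isolation. No efficient algorithm for that problem is claimed.
- For MDS codes with independent chunks, we propose the Age-Limited Index policy with Latest-Arrival thread assignment (ALI-LA). It needs no planning. Chunks are ranked by a Gittins index whose horizon grows with the age of the request.
- We show that no constant ratio is possible without spare capacity, and that the ratio must grow polynomially in $1/\varepsilon$.

## II. Related Work

One line of work treats redundancy by queueing methods. The optimality results in [1]–[5] rest on exponential service or on aging and log-convexity or log-concavity assumptions. Xiang et al. [6] allow general distributions and optimize an upper bound on latency together with storage cost.

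A second line uses competitive analysis with resource augmentation [7]. Our thread assignment is a randomized form of Latest Arrival Processor Sharing, due to Edmonds and Pruhs [8] and extended to $\ell_p$ norms in [9] and to precedence graphs in [10]. In those models, each job comes with fixed speedup curves or a fixed graph. Xu and Lau [11] and Xu et al. [12] prove competitive bounds for cloning by describing its effect through a speedup function. Kuszmaul and Westover [13] let each deterministic job choose between a serial and a work-inefficient parallel implementation. Here the set of strategies is unrestricted, and the comparison is with an adaptive policy in the stochastic system itself.

Several other tools are borrowed.

- Greedy choice against a backlog potential, and charging against the algorithm's own backlog, come from unrelated-machine scheduling [14]–[16]. A stochastic version for completion times appears in [17].
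- The surrogate costs in Appendix B are the prevailing charges of [18], [19]. They yield the least expected work for a single $k$-out-of-$n$ request [20].
- Matching the rate of spending to the waiting weight comes from speed scaling [21].

For jobs without redundancy and with renewal arrivals, the Gittins policy has sharper guarantees than ours [22]. We know of no earlier constant-factor guarantee for coded retrieval with arbitrary distributions and arrivals.

## III. System Model

### A. Codes and Downloading Times

Slot $t$ is the interval $[t,t+1)$. There are $N<\infty$ requests, arriving at arbitrary integer times $0\le a_1\le\dots\le a_N$.

Request $i$ has $n_i$ chunks and an upward-closed family of nonempty *decoding sets*. It departs once its finished chunks form a decoding set. For an $(n_i,k_i)$ MDS code, these are the sets of size at least $k_i$. Locally repairable codes and requests for several files are also covered.

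Chunk $c$ finishes after $X_c\in\{1,2,\dots\}\cup\{\infty\}$ slots of service. The vectors of downloading times of different requests are independent. Within a request, the joint law is arbitrary unless stated otherwise.

### B. Thread Scheduling and Delay Metrics

There are $L$ threads. In a slot, each thread serves at most one chunk and each chunk has at most one thread. An interrupted chunk keeps the service it has received.

Let $D_i$ be the flow time of request $i$, that is, the number of slots in which it is present. Let $b_i$ be the vector of service amounts that its chunks receive. The request has a weight $w_i>0$ and a nondecreasing cost function $f_i\ge0$. For $p\ge1$, the objective is
$$J_p(\pi)=\sum_{i=1}^N \mathbb E\big[w_iD_i^p+f_i(b_i)\big].$$
Mean flow time is the case $p=1$, $w_i=1/N$, $f_i=0$. Larger $p$ penalizes the latency tail.

Policies may be randomized, and they learn about $X_c$ only by serving chunks. They are defined on all histories, arbitrarily on those of probability zero.

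**Definition 1. Online policy:** A policy is *online* if it learns of request $i$, including its code, distribution, weight and cost function, only at time $a_i$.

**Definition 2. Benchmark class:** $\Pi_\varepsilon$ consists of the policies that may know all request parameters in advance and whose expected number of busy threads is at most $(1-\varepsilon)L$ in every slot.

In particular, $\Pi_\varepsilon$ contains every policy on $\lfloor(1-\varepsilon)L\rfloor$ threads. Our policies do not download any chunk faster than the benchmark does.

We use ratios because the additive bounds of [1] can fail under preemption, even for i.i.d. chunks.

**Example 1.** Let $L=1$, and let each chunk take 1 or 2 slots with equal probability, which is an NLU law. A $(3m,3m)$ request arrives at time 0 and an $(m,m)$ request at time $3m$. Without idling, the second departure time equals the total work, so only the first departure matters.

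The preemptive NLU policy of [1] finishes chunks one at a time. An alternative first gives one slot to every chunk of request 1. Around time $3m$, both commit to the request with less expected work left. The first departure then has mean $3m+\mathbb E\min\{R,3m/2\}+O(1)$, where $R$ is the conditional expected work left in request 1.

The variable $(R-3m/2)/\sqrt m$ has bounded variance and a centered normal limit. The limiting variance is $1/2$ under the first policy, by the renewal central limit theorem. It is $3/4$ under the alternative, where $R$ is binomial. The alternative is therefore better by $\Theta(\sqrt m)$, so the bound stated in [1, Theorem 6] does not hold.

### C. Latest-Arrival Thread Assignment

Throughout, $\varepsilon\in(0,1)$ and $\eta=\varepsilon/8$. Both policies use the following rule.

**Rule LA($\theta$):** *Given a list of requests with urgencies $u_i>0$ and total urgency $W$, partition $[0,W]$ into intervals of lengths $u_i$ in order of index. Draw a uniform point from $[(1-\theta)W,W]$ and pick the request that owns it.*

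The rule has two properties.

- **(LA1)** Request $j$ is picked with probability at most $u_j/(\theta W)$.
- **(LA2)** If $j$ is picked, the listed requests with index above $j$ have total urgency at most $\theta W$.

## IV. General Codes, Correlated Downloading Times

A *plan* is a possibly randomized rule that serves one request in rounds. In each round it names a nonempty set of at most $L$ unfinished chunks, and each of them receives one slot. It chooses this set from the outcomes of earlier rounds and stops when the file is decodable.

Its *span* $\tau$ is the number of rounds. Its *work* $z$ is the total service divided by $L$, so $0<z\le\tau$. Its service vector is denoted by $b$.

Let $K=(2p/\eta)^{p-1}$. The policy **PBP-LA** has two parts.

*Planning. For each $g>0$, keep a virtual backlog $V_g$ that starts at zero and drains at rate $1-5\eta$ while positive. Handle arrivals in order of index. When request $i$ arrives, define the price of work $z$ as*
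$$P_i(z)=z\int_0^{w_i/z}V_g^p\,dg .$$
*By a fixed deterministic rule, choose a plan whose score*
$$\mathbb E\big[(1+\eta)P_i(z)+2Kw_i\tau^p+f_i(b)\big] \tag{1}$$
*is within $w_i$ of the infimum. Then add $\mathbb E[z\,\mathbf 1\{gz\le w_i\}]$ to each $V_g$.*

*Execution. In its $x$th slot in the system, request $i$ has urgency $w_i(x^p-(x-1)^p)$. It is listed while its current round contains a chunk that has not yet been given a thread. In each slot, assign the threads one after another. Each picks a listed request by LA($\eta^p$) and takes such a chunk, or idles if the list is empty. A request that completes a round starts the next one in the following slot.*

**Theorem 1.** *Suppose that (i) preemption is allowed and (ii) different requests have independent downloading times. Then, for any $L$, $p\ge1$, arrivals, codes, distributions, weights and nondecreasing costs, and for every $\pi\in\Pi_\varepsilon$,*
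$$J_p(\text{PBP-LA})^{1/p}\le 17p\,(8/\varepsilon)^4\,J_p(\pi)^{1/p}.$$

*Proof sketch.* The virtual backlogs are deterministic. The treatment that $\pi$ gives each request is therefore a competing plan whose expected price can be bounded. This controls the virtual backlogs and the chosen spans and costs. The chosen plans have independent outcomes, so a single server that knew their realized works would have small flow times. A counting argument transfers this bound to the real threads. The full proof is in Appendix A. ∎

**Remark 1.** Minimizing (1) involves one request only, but its state space may be exponential in $n_i$. The next section removes this step for MDS codes with independent chunks, $p=1$ and linear costs.

## V. MDS Codes, Independent Downloading Times

Now let all chunks be independent, with arbitrary and possibly different distribution functions $F_c$. Let each slot of service to a chunk of request $i$ cost $\lambda_i\ge0$.

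Write $M_c(b)=\mathbb E\min\{X_c,b\}$. The *index* of chunk $c$ with attained service $b$ and horizon $h$ is
$$r_c^h(b)=\min_{b<y\le h}\frac{M_c(y)-M_c(b)}{F_c(y)-F_c(b)} .$$
An empty minimum, or a ratio with zero denominator, is $\infty$. This is the Gittins index, written as work per completion, with attempts cut off at $h$.

**Example 2.** Take a $(2L,1)$ code. Half of the chunks take exactly $L$ slots, and the others are geometric with mean $2L$. The ordinary Gittins index prefers the first kind, so a lone request takes $L$ slots. Using the second kind finishes it in fewer than 3 slots on average, but always doing so halves the throughput. A good policy must move between the two.

Let $B=\lceil2/\eta^2\rceil$. The policy **ALI-LA** is as follows.

*Divide the life of each request into epochs $s=0,1,\dots$. Epoch $s$ lasts $B2^s$ slots and has horizon $2^s$. The grade of an unfinished chunk is the largest value that its index has taken in the current epoch.*

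*In each slot, let $W$ be the total weight present. Every thread independently picks a present request by LA($\eta$), with urgencies $w_i$. It joins the picked request $i$ with probability $\min\{1,W/(L\lambda_i)\}$ and otherwise idles. A request joined by $m$ threads serves its $m$ unfinished chunks of smallest grade, with ties broken by chunk label. Surplus threads idle.*

In Example 2, a young request uses the geometric chunks. If congestion lets it grow old, it switches to the economical ones.

**Theorem 2.** *Suppose that (i) preemption is allowed, (ii) all codes are MDS, (iii) all chunk downloading times are independent, and (iv) costs are linear as above. Then, for any $L$, arrivals, code parameters, distributions and weights, and for every $\pi\in\Pi_\varepsilon$,*
$$J_1(\text{ALI-LA})\le 32\,(8/\varepsilon)^5\,J_1(\pi).$$

*Proof sketch.* For each request we construct a reference search. It lengthens its horizon when $\pi$ has a noticeable conditional probability of being unfinished. Its surrogate work is at most about the work of $\pi$, at every time scale. Once a request is old enough, its useful service equals in expectation a decrease of this surrogate. Its wasted service is controlled by the horizon, which is a small fraction of its age. The full proof is in Appendix B. ∎

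## VI. Vanishing Spare Capacity

With one thread and deterministic downloading times, shortest remaining processing time first, applied to the cheapest decoding sets, minimizes mean flow time. The next obstruction is thus different from the multi-machine lower bound of [23]. It comes from choosing between a safe chunk and a risky one that is slightly cheaper on average.

**Theorem 3.** *Suppose that (i) $L=1$, (ii) all weights are 1, and (iii) there are no costs. For arbitrarily large $N$ and every online policy $\sigma$, there are an instance with $N$ requests and a policy $\pi\in\Pi_{1/N}$ such that*
$$J_1(\sigma)\ge \tfrac1{50}N^{1/320}J_1(\pi).$$
*The instance uses only $(2,1)$ and $(1,1)$ codes, with independent downloading times of at most 3 slots.*

*Proof sketch.* A batch of requests is followed by a long stream that starts at one of two times. Meeting the earlier time requires the risky chunks. A policy that relies on them leaves a polynomial expected backlog at the later time, when the safe policy leaves none. The full proof is in Appendix C. ∎

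Since mean flow time is at least 1, Theorem 3 also excludes a bounded additive gap for heterogeneous chunks.

## VII. Conclusions

In the slotted preemptive model with independent requests, spare capacity allows a constant-factor guarantee for every code and every distribution. For MDS codes with independent chunks, an index policy achieves this for weighted mean flow time with linear costs. The constants are large and have not been optimized. Several questions remain.

- What is the best dependence on $\varepsilon$ and $p$?
- Is there an index policy for $p>1$, or for locally repairable codes?
- What can be achieved when preemption is costly, or when slowdowns are correlated across requests?

## Appendix A. Proof of Theorem 1

Fix $\pi\in\Pi_\varepsilon$ with $J=J_p(\pi)<\infty$, and let $C_i$ be the flow times under $\pi$. For a nonnegative random family $Y=(Y_i)$, write $\|Y\|=(\sum_iw_i\mathbb EY_i^p)^{1/p}$.

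Convexity, with weights $1-\eta/(2p)$ and $\eta/(2p)$, gives
$$(x+y)^p\le(1+\eta)x^p+Ky^p\qquad(x,y\ge0). \tag{2}$$

In this appendix, $(\tau_i,z_i,b_i)$ describes the chosen plan run to its end. The real request may depart in the middle of its last round, which only reduces its service. The choice of plans uses no downloading times. Hence $V_g(t)$ is deterministic, and these triples are independent across requests.

Put $z_{i,g}=z_i\mathbf 1\{gz_i\le w_i\}$ and $\bar z_{i,g}=\mathbb Ez_{i,g}$. Then
$$\int_0^\infty z_{i,g}\,dg=w_i,\qquad \int_0^\infty z_{i,g}^{p+1}dg=w_iz_i^p\le w_i\tau_i^p. \tag{3}$$

**Lemma 1.** *Let $\beta(t)=\int_0^\infty V_g(t)^p\,dg$. Then*
$$\eta\int_0^\infty\beta(t)\,dt+\sum_i\mathbb E\big[Kw_i\tau_i^p+f_i(b_i)\big]\le5KJ.$$

*Proof.* The policy $\pi$ induces a plan for request $i$: privately sample the other requests' downloading times, simulate $\pi$, and skip the slots in which $i$ is not served. This plan has span at most $C_i$. Its work $z_i^*$ and its cost are distributed as under $\pi$.

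Since $P_i\le w_i(\sum_{j<i}\mathbb Ez_j)^p$, induction shows that all chosen scores are finite. Let $\Sigma$ be their sum.

*Lower bound on $\Sigma$.* Consider $\Psi=\frac1{p+1}\int V_g^{p+1}dg$. Between arrivals it decreases at rate $(1-5\eta)\beta(t)$. By (2), Jensen's inequality and (3), arrival $i$ increases it by at most
$$\int\bar z_{i,g}(V_g+\bar z_{i,g})^p\,dg\le(1+\eta)\mathbb EP_i(z_i)+Kw_i\mathbb E\tau_i^p .$$
As $\Psi$ starts at zero and stays nonnegative,
$$(1-5\eta)\int\beta+\sum_i\mathbb E\big[Kw_i\tau_i^p+f_i(b_i)\big]\le\Sigma<\infty. \tag{4}$$

*Upper bound on $\Sigma$.* For $t\in[a_i,a_i+C_i]$, the backlog used to define $P_i$ is at most $V_g(t)+C_i$. So (2) gives
$$P_i(z_i^*)\le(1+\eta)z_i^*\beta(t)+Kw_iC_i^p .$$
Average over $t$, in proportion to the number of threads that $\pi$ gives to $i$ at time $t$. Then sum over $i$ and take expectations. Since $\beta$ is deterministic and $\pi\in\Pi_\varepsilon$,
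$$\sum_i\mathbb EP_i(z_i^*)\le(1+\eta)(1-8\eta)\int\beta+KJ .$$
Each chosen score exceeds that of the induced plan by at most $w_i$, and $\sum_iw_i\le J$. Also $(1+\eta)^2(1-8\eta)\le1-6\eta$. Therefore $\Sigma\le(1-6\eta)\int\beta+5KJ$. Combine this with (4). ∎

Now consider a continuous-time *reference server* of speed $1-2\eta$. Request $i$ arrives there at $a_i$ with size $z_i$. The server gives preemptive priority to higher *density* $w_i/z_i$. Let $T_i$ be the resulting flow time.

**Lemma 2.** $\|T\|\le15p\,\eta^{-2}J^{1/p}$.

*Proof.* Let $Q_g$ start at zero and drain at rate $\eta$ while positive. At arrival $i$, replace it by $Q'+z_{i,g}$, where $Q'=(Q_g-(1+\eta)\bar z_{i,g})^+$. This changes $Q_g^{p+1}/(p+1)$ by at most
$$z_{i,g}(Q'+z_{i,g})^p-(1+\eta)\bar z_{i,g}Q'^p\le(1+\eta)(z_{i,g}-\bar z_{i,g})Q'^p+Kz_{i,g}^{p+1}.$$
For fixed $g$, these variables are bounded, and $z_{i,g}$ is independent of $Q'$. The first term on the right thus has mean zero.

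Between arrivals, $Q_g^{p+1}/(p+1)$ decreases at rate $\eta Q_g^p$. By (3) and Lemma 1,
$$\eta\,\mathbb E\iint Q_g^p\,dg\,dt\le K\|\tau\|^p\le5KJ .$$
For $R_g=2V_g+Q_g$, Lemma 1 and Minkowski's inequality then give
$$\mathbb E\iint R_g^p\,dg\,dt\le3^p\cdot5KJ/\eta. \tag{5}$$

For $u<t$, with sums over $u\le a_i<t$, the two recursions imply
$$\sum\bar z_{i,g}\le V_g(t)+(1-5\eta)(t-u),\qquad \sum\big(z_{i,g}-(1+\eta)\bar z_{i,g}\big)\le Q_g(t)+\eta(t-u),$$
whenever $t$ is not an integer. Hence
$$\sum z_{i,g}\le R_g(t)+(1-3\eta)(t-u). \tag{6}$$

Suppose that a request of density at least $g$ is unfinished at the reference server at such a time $t$. Let $u$ be the start of the current busy period of these requests. Then $\sum z_{i,g}\ge(1-2\eta)(t-u)$. With (6), this shows that both $t-u$ and $\sum z_{i,g}$ are at most $R_g(t)/\eta$.

By (3), summing over the requests unfinished at the reference server at time $t$,
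$$\sum w_i(t-a_i)^{p-1}=\int\sum z_{i,g}(t-a_i)^{p-1}dg\le\eta^{-p}\int R_g(t)^p\,dg .$$
Integrate over $t$ and use (5):
$$\|T\|^p\le 5p\,3^pK\eta^{-p-1}J=\tfrac52\,(6p/\eta^2)^pJ .\qquad∎$$

**Lemma 3.** *Under PBP-LA, $\|D\|\le\|\tau\|/\eta+\|T\|/\eta^2$.*

*Proof.* Count only slots before a finite time $H$, so that all $D_i$ are bounded. The lemma follows by letting $H\to\infty$.

Call request $j$ *settled* in slot $t$ if $a_j+T_j\le t+1$. Its urgencies over the slots in which it is unsettled sum to at most $w_jT_j^p$. A pick is *marked for $i$* if $i$ is listed at that moment and the picked request is unsettled or has index below $i$.

Request $i$ completes a round in at most $\tau_i$ slots. In each of its other slots it is listed for all $L$ picks. Every request $j\ge i$ that is settled during the life of $i$ was processed by the reference server within $[a_i,a_i+D_i]$. Together, these requests receive at most $(1-2\eta)LD_i$ picks. So at least $L(2\eta D_i-\tau_i)^+$ picks are marked for $i$.

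A slot has at most $L$ picks, and the urgency of $i$ is nondecreasing. The piecewise linear interpolation of $x^p$ at the integers lies above $x^p$. Hence the urgencies of $i$ at its marked picks sum to at least
$$Lw_i\big((2\eta D_i-\tau_i)^+\big)^p.$$

Now fix a pick, and let $W$ be the total listed urgency. By (LA2), the listed requests with index above the picked one have total urgency at most $\eta^pW$. Condition on all plan outcomes and all earlier picks. By (LA1), the expectation of $W\cdot\mathbf 1\{\text{the picked request is unsettled}\}$ is at most $\eta^{-p}$ times the total unsettled urgency.

Sum over the picks and divide by $L$:
$$\|(2\eta D-\tau)^+\|^p\le\eta^p\|D\|^p+\eta^{-p}\|T\|^p .$$
Taking $p$th roots gives $2\eta\|D\|-\|\tau\|\le\eta\|D\|+\|T\|/\eta$. ∎

*Proof of Theorem 1.* Lemma 1 gives $\|\tau\|\le5J^{1/p}$. Lemmas 2 and 3 then give $\|D\|\le16p\,\eta^{-4}J^{1/p}$. By Lemma 1, the expected cost is at most $5KJ\le(p/\eta^4)^pJ$. The total is at most $(17p/\eta^4)^pJ$. ∎

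## Appendix B. Proof of Theorem 2

Fix $\pi\in\Pi_\varepsilon$ with $J=J_1(\pi)<\infty$ and flow times $C_i$. Let $x_i(u)$ be the expected service that $\pi$ gives request $i$ in the first $u$ slots after its arrival. Then $x_i(\infty)\le L\,\mathbb EC_i$.

### Step 1: One chunk

Omit the chunk label. Define the *surrogate*
$$\Gamma^h(b)=\max_{b\le y<X}r^h(y),$$
with $\Gamma^h(b)=0$ if $b\ge X$.

**Lemma 4.**

*(a) $\Gamma^h(b)$ is nonincreasing in $b$ and $h$. If $b<X$ and $\Gamma^h(b)<\infty$, then $X\le h$.*

*(b) If $r=r^h(b)<\infty$, then $\mathbb E[(r-\Gamma^h(b+1))^+\mid X>b]=1$.*

*(c) For an integer $A\ge0$ and reals $0=g_{-1}\le g_0\le\dots\le g_s$,*
$$\sum_{j=0}^s\int_{g_{j-1}}^{g_j}\mathbb P\big(X\le\min\{A,2^j\},\ \Gamma^{2^j}(0)>g\big)\,dg\le M(A).$$

*Proof.* Part (a) follows from the definitions.

Put $\psi_g=gF-M$ and, for $b\le h$,
$$\phi_b^h(g)=\max_{b\le y\le h}\big[\psi_g(y)-\psi_g(b)\big].$$
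Let $y_g$ be the first $y\ge b$ with $r^h(y)>g$. Each $y\in[b,y_g)$ has a later point in $(y,h]$ at which $\psi_g$ is at least as large. No point of $(y_g,h]$ has a larger value than $y_g$. So $y_g$ is a maximizer.

The piecewise linear function $\phi_b^h$ therefore has slope $F(y_g)-F(b)=\mathbb P(X>b,\Gamma^h(b)\le g)$ almost everywhere. It vanishes at zero, so
$$\phi_b^h(g)=\mathbb E\big[(g-\Gamma^h(b))^+;\,X>b\big]. \tag{7}$$

For (b), equation (7) gives
$$\mathbb E\big[(r-\Gamma^h(b+1))^+;X>b\big]=r\,\mathbb P(X=b+1)+\phi_{b+1}^h(r)=\mathbb P(X>b)+\max_{b<y\le h}\big[\psi_r(y)-\psi_r(b)\big].$$
The last maximum is zero by the definition of $r$.

For (c), let
$$U(g,h)=gF(h)-\phi_0^h(g)=\min_{0\le y\le h}\big[M(y)+g(F(h)-F(y))\big].$$
Then $U(0,h)=0$ and $U(g,h)\le M(h)$. Also, $U$ is nondecreasing in $h$: when $h$ grows, no old term decreases, and each new term is at least the old $M(h)$.

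By (7), $\partial_gU(g,h)=\mathbb P(X\le h,\Gamma^h(0)>g)$ almost everywhere. With $h_j=\min\{A,2^j\}$, part (a) bounds the $j$th integral by $U(g_j,h_j)-U(g_{j-1},h_j)$. By monotonicity in $h$, these differences sum to at most $U(g_s,h_s)\le M(A)$. ∎

### Step 2: A reference search for one request

Omit the request index. Define
$$Z_s(g)=\{c:\Gamma_c^{2^s}(0)\le g\},\qquad d_s(g)=(k-|Z_s(g)|)^+ .$$
The set $Z_s(g)$ grows with $s$ and $g$. For fixed $s$, it can change only at the finite values $r_c^{2^s}(b)$. We call these finitely many values *breakpoints*.

The search has a stage $s$, a level $g$ and a total $Y$, all initially zero. At each step it observes $Z_s(g)$ and applies the first rule that fits.

1. If $d_s(g)=0$, halt.
2. If $Y=L2^s$, or if $\mathbb P(C>2^s\mid\text{observations so far})>\eta$, increase $s$ by one.
3. Raise $g$, increasing $Y$ at rate $d_s(g)$, until $g$ reaches the next breakpoint or $Y$ reaches $L2^s$.

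On histories of probability zero, take the conditional probability to be 1. Each stage has finitely many steps. The search is a deterministic function of this request's downloading times.

Let $S$ be the halting stage. For $s<S$, let $\gamma_s$ be the level at which stage $s$ ends. Set $\gamma_{-1}=0$, and $\gamma_s=\infty$ for $s\ge S$. The increase of $Y$ in stage $s\le S$ is
$$G_s=\int_{\gamma_{s-1}}^{\gamma_s}d_s(g)\,dg .$$
Put $G_s=0$ for $s>S$, and $Y_s=G_0+\dots+G_s$. Then $Y_s\le L2^s$.

**Lemma 5.**

*(a) $(1-\eta)\mathbb EY_s\le x(2^s)$.*

*(b) $\mathbb E2^S\le3\,\mathbb EC/\eta$.*

*(c) For finite $r>0$, whether $\gamma_s<r$ is determined by the sets $Z_j(g)$ with $j\le s$ and $g<r$.*

*Proof.* (a) Each use of rule 3 in stage $j$ adds an amount determined by the observations so far. Given these observations, $C\le2^j$ has probability at least $1-\eta$. Hence
$$(1-\eta)\mathbb EY_s\le\mathbb E\sum_{j\le s}G_j\mathbf 1\{C\le2^j\}.$$

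Let $A_c$ be the service that $\pi$ gives chunk $c$ in the first $2^s$ slots when $X_c$ is replaced by $\infty$. It does not depend on $X_c$, and the actual service is $\min\{X_c,A_c\}$. Thus $x(2^s)=\sum_c\mathbb EM_c(A_c)$.

If $C\le2^j$, then at least $k$ chunks satisfy $X_c\le\min\{A_c,2^j\}$. At least $d_j(g)$ of them lie outside $Z_j(g)$. Writing $I_j$ for the range of levels traversed in stage $j$, we get
$$\sum_{j\le s}G_j\mathbf 1\{C\le2^j\}\le\sum_c\sum_{j\le s}\int_{I_j}\mathbf 1\big\{X_c\le\min\{A_c,2^j\},\ c\notin Z_j(g)\big\}\,dg .$$

The observed sets only grow. Until $c$ enters one of them, the search agrees with the search for $X_c=\infty$. In the term for $c$, we may therefore replace $I_j$ by the range of that modified search, which does not depend on $X_c$. Condition on everything except $X_c$ and apply Lemma 4(c). The term has expectation at most $\mathbb EM_c(A_c)$.

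(b) If $S>s$, stage $s$ ended by rule 2. The histories on which its probability test ends the stage are disjoint. They have total probability at most $\mathbb P(C>2^s)/\eta$. In the other case, $L2^s\le Y_\infty$. By (a), $\mathbb EY_\infty\le L\,\mathbb EC/(1-\eta)$. So
$$\mathbb E2^S=1+\sum_{s\ge0}2^s\mathbb P(S>s)\le1+\frac{2\mathbb EC-1}{\eta}+\frac{2\mathbb EC}{1-\eta}\le\frac{3\mathbb EC}{\eta}.$$

(c) Follow the search until it leaves stage $s$, halts, or reaches a level of at least $r$. Up to then it has observed only the stated sets. We have $\gamma_s<r$ exactly in the first case. ∎

### Step 3: Scheduling the surrogate work

We restore the request index.

**Lemma 6.** *There are random integers $T_{i,s}\ge B2^s$, nondecreasing in $s$, with the following properties.*

*(a) $T_{i,s}$ depends only on the downloading times of requests other than $i$, and $\mathbb ET_{i,s}\le5\cdot2^s/\eta^2$.*

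*(b) One server of speed $(1-3\eta)L$ can process, for all $i$ and $s$, a piece of size $G_{i,s}$ within $[a_i,a_i+T_{i,s}]$.*

*Proof.* Let $I$ range over the finite intervals of integers that contain $a_i$. Define
$$R_{i,s}=\max_I\Big[\sum_{j\ne i,\ a_j\in I}Y_{j,s}-(1-4\eta)L|I|\Big]^+,\qquad T_{i,s}=B2^s+\Big\lceil\frac{L2^s+R_{i,s}}{\eta L}\Big\rceil .$$

Release all pieces of request $i$ at $a_i$, and give preemptive priority to smaller $s$. Suppose that piece $(i,s)$ is unfinished at $a_i+T_{i,s}$. Let $I$ consist of the slots so far in the current busy period of pieces of stage at most $s$. Then $|I|\ge T_{i,s}$ and
$$(1-3\eta)L|I|<\sum_{a_j\in I}Y_{j,s}\le L2^s+R_{i,s}+(1-4\eta)L|I| .$$
This contradicts the definition of $T_{i,s}$ and proves (b).

The service counted by $x_j(2^s)$ for $a_j\in I$ occurs within $|I|+2^s$ slots. By Lemma 5(a) and $\pi\in\Pi_\varepsilon$,
$$(1+\eta)\sum_{a_j\in I}\mathbb EY_{j,s}\le(1-4\eta)L(|I|+2^s).$$
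Put $\xi_j=Y_{j,s}-(1+\eta)\mathbb EY_{j,s}$. Then $R_{i,s}\le L2^s+R'+R''$. Here $R'$ and $R''$ are the largest partial sums, including the empty sum, of $\xi_{i+1},\xi_{i+2},\dots$ and of $\xi_{i-1},\xi_{i-2},\dots$.

The $\xi_j$ are independent. Since $0\le Y_{j,s}\le L2^s$ and $e^\eta-1\le\eta(1+\eta)$, we have $\mathbb E\exp(\eta\xi_j/(L2^s))\le1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(R'>y)\le e^{-\eta y/(L2^s)}$, and likewise for $R''$. Thus $\mathbb ER_{i,s}\le(1+2/\eta)L2^s$, and
$$\mathbb ET_{i,s}\le(4/\eta^2+2/\eta+2)2^s\le5\cdot2^s/\eta^2 .\qquad∎$$

Since $S_i$ is independent of $(T_{i,s})_s$, Lemmas 5(b) and 6(a) give
$$\mathbb ET_{i,S_i}\le15\,\mathbb EC_i/\eta^3. \tag{8}$$

### Step 4: Accounting for the threads

Under ALI-LA, let $W(t)$ be the total weight present in slot $t$. Let $W_i(t)$ be the part due to requests of index at most $i$. Define the *toll*
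$$y_i(t)=\max\{W_i(t)/L,\lambda_i\}.$$
It is nonincreasing for $t\ge a_i$.

Let $m_i(t)$ threads join request $i$. Given the past and all downloading times, $m_i(t)$ is binomial with $L$ trials and mean
$$q_i=\frac{\alpha_iW}{\max\{W/L,\lambda_i\}},$$
where $\alpha_i$ is the probability of picking $i$. By (LA1) and (LA2),
$$\sum_iq_iy_i\ge(1-\eta)W,\qquad q_iy_i\le w_i/\eta,\qquad\sum_iq_i\lambda_i\le W. \tag{9}$$

Count only slots before a finite time $H$, and put $\Phi=\mathbb E\sum_tW(t)=\sum_iw_i\mathbb ED_i<\infty$. By (9),
$$(1-\eta)\Phi\le\mathbb E\sum_{i,t}m_i(t)y_i(t). \tag{10}$$

Consider an epoch of request $i$ with horizon $h$. Let $b_c^0$ be the service of chunk $c$ at its start. The *key* of $c$ is the pair $(\Gamma_c^h(b_c^0),c)$, ordered lexicographically. The *basis* of the epoch consists of the $k_i$ chunks with smallest keys.

An unfinished chunk $c$ of grade $\rho$ is *needed* if fewer than $k_i$ other chunks have keys below $(\rho,c)$. Since $\rho\le\Gamma_c^h(b_c^0)$, this means that $(\rho,c)$ is at most the largest key in the basis. So the needed chunks come first in the policy's order, and they include every unfinished basis chunk.

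Call slot $t$ *early* for $i$ if $t-a_i<T_{i,S_i}$, and *late* otherwise. We split the right side of (10) into three parts.

**Early slots.** By (8) and (9), these contribute at most
$$15\eta^{-4}\sum_iw_i\mathbb EC_i. \tag{11}$$

**Late slots, threads that serve no needed chunk.** If $\nu$ chunks are needed, there are $(m_i-\nu)^+$ such threads. This is the number of joining threads that are preceded by at least $\nu$ other joining threads. Given the past and all downloading times, its mean is at most $q_i\,\mathbb P(m_i\ge\nu)$. By (9), request $i$ thus contributes at most $w_i/\eta$ times the expected number of its late slots with $m_i\ge\nu$.

In a late slot, $h\ge2^{S_i}$. The search halted in stage $S_i$, so all basis keys are finite. By Lemma 4(a), every unfinished basis chunk has $X_c\le h$. A slot with $m_i\ge\nu$ serves all these chunks. An epoch therefore contains at most $h$ such late slots.

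The horizons of the epochs entered by request $i$ sum to at most $2D_i/B+1$. This part therefore contributes at most
$$\eta\Phi+\eta^{-1}\sum_iw_i. \tag{12}$$

**Late slots, threads that serve a needed chunk.** Let $s(t)=\max\{s:T_{i,s}\le t-a_i\}$ when this set is nonempty. Suppose that chunk $c$ of request $i$ is served in slot $t$, with attained service $b$ and index $r=r_c^h(b)$. Call $(c,t)$ *charged* if

- $c$ is needed,
- $s(t)$ exists, and
- $r$ is finite and $r\le\gamma_{i,s(t)}$.

Every service of a needed chunk in a late slot is charged. Indeed, $r$ is then finite and $\gamma_{i,s(t)}=\infty$.

**Lemma 7.** *With $\Delta=(r-\Gamma_c^h(b+1))^+$,*
$$\mathbb E\big[y_i(t);\,(c,t)\text{ charged}\big]=\mathbb E\big[y_i(t)\Delta;\,(c,t)\text{ charged}\big].$$

*Proof.* Fix the policy's random draws and all downloading times except $X_c$. Let $b$ be the service of $c$ before slot $t$ in the run with $X_c=\infty$. If $X_c\le b$, then $(c,t)$ is not charged.

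All values $X_c>b$ produce the same run up to and including the assignment in slot $t$. They give the same toll, index, grade, keys of other chunks, and $s(t)$.

For $j\le s(t)$ we have $2^j\le h$, because $T_{i,j}\ge B2^j$. Hence $\Gamma_c^{2^j}(0)\ge\Gamma_c^h(b)\ge r$, and so $c\notin Z_j(g)$ for all $g<r$. By Lemma 5(c), the truth of $r\le\gamma_{i,s(t)}$ is also the same for all $X_c>b$.

Thus $y_i(t)\mathbf 1\{(c,t)\text{ charged}\}$ is a constant times $\mathbf 1\{X_c>b\}$. Apply Lemma 4(b). ∎

Say that a charged pair *crosses* level $g$ if $\Gamma_c^h(b+1)\le g<r$. Then $\Delta$ is the measure of the set of levels crossed.

**Lemma 8.** *If $\gamma_{i,s-1}\le g<\gamma_{i,s}$, then at most $d_{i,s}(g)$ charged pairs of request $i$ cross $g$. All of them have $t\ge a_i+T_{i,s}$.*

*Proof.* A crossing has $g<r\le\gamma_{i,s(t)}$. Hence $s\le s(t)$, which proves the second claim. In particular, the crossing occurs in epoch $s$ or later.

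Let $e$ count the chunks of the current basis whose surrogate, at the current horizon and service, exceeds $g$. By Lemma 4(a), $e$ does not increase within an epoch. At the start of an epoch, no surrogate increases, and the new basis minimizes this count over all sets of $k_i$ chunks. So $e$ never increases. At the start of epoch $s$ it is at most $d_{i,s}(g)$.

Let $(c,t)$ cross $g$, and let $\rho\ge r$ be the grade of $c$. Then
$$\Gamma_c^h(b_c^0)=\max\{\rho,\Gamma_c^h(b+1)\}=\rho .$$
The key of $c$ is therefore $(\rho,c)$. Since $c$ is needed, it belongs to the basis. Its surrogate falls from $r>g$ to at most $g$, so each crossing lowers $e$ by one. ∎

Integrating Lemma 8 over $g$ gives, on every sample path,
$$\sum_{\text{charged}}y_i(t)\Delta\le\sum_{i,s:\ a_i+T_{i,s}<H}G_{i,s}\Big(\lambda_i+\frac{W_i(a_i+T_{i,s})}{L}\Big).$$
The server of Lemma 6 processes each of these pieces before $H$, at times when $W\ge W_i(a_i+T_{i,s})$. Its speed is $(1-3\eta)L$. The right side is therefore at most $\sum_i\lambda_iY_{i,\infty}+(1-3\eta)\sum_tW(t)$.

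By Lemmas 7 and 5(a), the third part contributes at most
$$(1-3\eta)\Phi+2\sum_i\lambda_ix_i(\infty). \tag{13}$$

*Proof of Theorem 2.* Insert (11), (12) and (13) into (10). Since $C_i\ge1$,
$$\eta\Phi\le(15\eta^{-4}+\eta^{-1})\sum_iw_i\mathbb EC_i+2\sum_i\lambda_ix_i(\infty)\le16\eta^{-4}J .$$
By the last inequality in (9), the expected cost before $H$ is at most $\Phi$. Letting $H\to\infty$ gives $J_1(\text{ALI-LA})\le32\eta^{-5}J$. ∎

## Appendix C. Proof of Theorem 3

Let $n$ be sufficiently large. Put
$$N=n+n^2,\qquad\delta=\sqrt{\frac{\ln n}{20n}},\qquad\Delta=\lfloor\delta n/2\rfloor\ge2\sqrt n .$$

At time 0, a batch of $n$ requests with $(2,1)$ codes arrives. Each has a *safe* chunk that takes 2 slots. Each also has a *risky* chunk that takes 1 slot with probability $(1+\delta)/2$ and 3 slots otherwise. The first slot of service to a risky chunk is a *probe*, which succeeds if the chunk finishes.

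In instance $\mathcal I(T)$, a request with a single one-slot chunk also arrives at each of the times $T,\dots,T+n^2-1$. We use $T_1=2n-\Delta$ and $T_2=2n$.

**Benchmarks.** In $\mathcal I(T_2)$, using only safe chunks gives total flow time at most $3n^2$.

In $\mathcal I(T_1)$, give priority to the one-slot requests. Serve the batch one request at a time, probing first and using the safe chunk after a failure. The batch needs $2n-S$ slots, where $S$ is a sum of $n$ independent signs of mean $\delta$. At most $(\Delta-S)^+$ of its requests remain at $T_1$. By Hoeffding's inequality,
$$\mathbb E(\Delta-S)^+\le\int_{\delta n/2}^\infty e^{-y^2/(2n)}dy\le\frac2\delta\,e^{-\delta^2n/8}\le n^{1/2-1/160}.$$
The expected total flow time is thus at most $n^2(4+n^{1/2-1/160})$.

Both schedules end before time $4N$. Shift the whole schedule by $4N$ slots with probability $1/N$. This puts it in $\Pi_{1/N}$ and adds $4N\le8n^2$ to the objective. We obtain benchmarks with
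$$J_1\le2n^{5/2-1/160}\ \text{ on }\mathcal I(T_1),\qquad J_1\le11n^2\ \text{ on }\mathcal I(T_2). \tag{14}$$

**The online policy.** Let $S(t)$ be the number of successful probes minus the number of failed probes before time $t$. The *residual* of a present request is the least number of slots that finishes it with certainty, which is 1 or 2. Let $Q(t)$ be the total residual at time $t\ge1$, before that time's arrival. At least $Q(t)/2$ requests are present in slot $t$.

A successful probe lowers $Q$ by at most 2, a failed probe by 0, and any other slot by at most 1. So in $\mathcal I(T)$,
$$Q(t)\ge2n-t-S(t)\ \ (t\le T),\qquad Q(t)\ge Q(T)-S(t)+S(T)\ \ (T\le t<T+n^2). \tag{15}$$

Let $U$ be the number of batch requests left at time $T_1$. Its law is the same in both instances. At most $U$ probes occur afterwards.

*Case 1: $\mathbb EU\ge\Delta/6$.* Use $\mathcal I(T_1)$. Each probe changes $S$ by $\delta$ in conditional expectation. During the stream, (15) therefore gives $\mathbb EQ(t)\ge(1-\delta)\mathbb EU\ge\Delta/12$. Thus $J_1(\sigma)\ge n^{5/2}/24$. By (14), the ratio is at least $n^{1/160}/48$.

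*Case 2: $\mathbb EU<\Delta/6$.* Use $\mathcal I(T_2)$, fix $t\in[T_2,T_2+n^2)$, and write $S=S(t)$. By (15), $2U\ge Q(T_1)\ge\Delta-S(T_1)$. Hence $S\ge\Delta-3U$, and $\mathbb ES^+\ge\Delta/2\ge\sqrt n$.

Let $\mathbb E_0$ refer to the same decision rule run with fair probes. Let $\Lambda$ be the likelihood ratio of the true law of the $n$ risky chunks to the fair law. Under the fair law, $S(\cdot)$ is a martingale with at most $n$ unit steps. So $\mathbb E_0S^+=\mathbb E_0S^-$ and $\mathbb E_0S^2\le n$. Moreover,
$$\mathbb E_0\Lambda^4=(1+6\delta^2+\delta^4)^n\le n^{7/20},\qquad\mathbb E_0\Lambda^{-2}=\Big(\frac{1+\delta^2}{(1-\delta^2)^2}\Big)^n\le n^{4/20}.$$
Hölder's inequality with exponents $2,4,4$ gives
$$\sqrt n\le\mathbb E_0[\Lambda S^+]\le(\mathbb E_0S^+)^{1/2}\,n^{1/4}\,n^{7/80},$$
$$\mathbb E_0S^-=\mathbb E_0\big[(\Lambda S^-)^{1/2}(S^-)^{1/2}\Lambda^{-1/2}\big]\le(\mathbb ES^-)^{1/2}\,n^{1/4}\,n^{1/20}.$$
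The first line yields $\mathbb E_0S^+\ge n^{13/40}$. The second then yields $\mathbb ES^-\ge n^{1/20}$.

By (15), $Q(t)\ge S^-$. Hence $J_1(\sigma)\ge n^{2+1/20}/2$, and by (14) the ratio is at least $n^{1/20}/22$.

Since $N\le2n^2$, the ratio is at least $N^{1/320}/50$ in both cases. ∎
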